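# Concept Learning beyond Regular RBoxes: Finite Models and a Hyper-Ackermannian Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tran et al. proved that their method BBCL2-MiMoD learns every concept of certain description logics from a suitable knowledge base, provided that the RBox is regular. We show that regularity can be weakened to a well-quasi-order condition, where non-regular role languages must be free of inverses. The resulting *well-structured* RBoxes include a class, recognizable in polynomial time, that contains non-regular RBoxes. Under the usual kind of restriction to simple roles, satisfiability with well-structured RBoxes is decidable exactly when inverse roles, nominals and counting are not all present. The finite model property holds unless inverse roles are combined with counting, and the learnability theorem carries over for its original feature sets. However, no multiply recursive function bounds the size of the models that the method then needs, even for $\mathcal{ALC}$ concepts of modal depth two and an empty TBox.

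## 1. Introduction

A concept learner for a description logic (DL) receives a knowledge base $KB$ and two sets $E^+$, $E^-$ of individuals. In the setting considered here, it should find a concept $C$ with $KB\models C(a)$ for $a\in E^+$ and $KB\not\models C(a)$ for $a\in E^-$. Bisimulation-based learners obtain $C$ by partitioning a model of $KB$, so they depend on the existence and size of finite models.

Divroodi et al. [9] introduced C-learnability: every concept is learned, up to equivalence, from some training data. Tran et al. [20, Theorem 4.1] proved this for their method BBCL2-MiMoD, assuming a regular RBox and enough individuals. Funk et al. [10] and Jung et al. [13] later studied when a solution exists, in logics without role composition. We ask how far the regularity assumption can be relaxed, and how large the models must then be.

Unrestricted role inclusions are undecidable, as Baldoni et al. [2] showed. The procedures of Demri and de Nivelle [8] and Horrocks et al. [12] require the role chains that imply a role to form a regular language. So does Kazakov's more liberal condition [16]. Löding et al. [17] obtained decidability for path expressions given by visibly pushdown languages. Their logic also quantifies existentially over such paths. It lacks the finite model property and becomes undecidable with nominals, Self, inverses or role hierarchies (see Bednarczyk [3]).

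We define *well-structured* RBoxes and a syntactic subclass of *truncatable* RBoxes. With simple roles restricted as in Section 2, we prove the following.

1. Satisfiability with well-structured RBoxes is decidable unless inverse roles, nominals and counting are all present. The finite model property holds unless inverse roles and counting are both present (Theorem 3.1).
2. For the feature sets of [20, Theorem 4.1], C-learnability extends to well-structured RBoxes (Theorem 4.1).
3. For truncatable RBoxes, satisfiability of $\mathcal{ALC}$ concepts is $\mathbf F_{\omega^\omega}$-hard, and the models needed by BBCL2-MiMoD have no multiply recursive size bound (Theorem 4.2). For comparison, reasoning in $\mathcal{SROIQ}$ is elementary [15].
4. Truncatable RBoxes give undecidability if they are mixed with their mirror images, if inverses are admitted in their inclusions, or if the three features in item 1 are combined (Theorem 5.1).

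To our knowledge, no class of non-regular RBoxes with the properties in item 1 was known.

De Luca and Varricchio [7] observed that a one-sided well-quasi-order condition on a language does not force regularity. The closest technique is that of Czerwiński et al. [6], who showed that disjoint languages of well-structured transition systems have regular separators under mild assumptions. We borrow their idea of turning a finitely generated invariant into an automaton. We apply it to DL models instead of words, which requires treating predecessors, nominals and counting.

Section 2 fixes notation. Section 3 proves item 1, Section 4 items 2 and 3, and Section 5 item 4. Section 6 concludes.

## 2. Preliminaries

### 2.1. Description Logics and Role Languages

We use the standard syntax and semantics, with the notation of [20]. A finite signature $\Sigma$ consists of individuals $\Sigma_I$, concept names $\Sigma_C$ and role names $\Sigma_{oR}$. Some role names are declared *simple*. We do not consider other attributes or data roles.

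The language $\mathcal L_{\Sigma,\Phi}$ extends $\mathcal{ALC}$ by a set $\Phi$ of features. These are $I$ (inverse roles), $O$ (nominals), $U$ (universal role), $\mathsf{Self}$, and the *counting features*: $F$ (functionality), $N$ and $Q$ (unqualified and qualified number restrictions), and their versions $N_k$, $Q_k$ with numbers bounded by $k\ge1$. A *basic role* is a role name or, if $I\in\Phi$, the inverse of one. The *modal depth* of a concept is the nesting depth of its quantifiers and number restrictions, where $\exists r.\mathsf{Self}$ has depth 0.

**Definition 2.1. (Knowledge Base)**
An *RBox* is a finite set of role inclusion axioms (RIAs) $R_1\circ\dots\circ R_k\sqsubseteq r$, with $k\geq1$, basic roles $R_i$ and a role name $r$, and of assertions $\mathtt{Ref}(r)$, $\mathtt{Irr}(r)$, $\mathtt{Dis}(R,S)$. Transitivity and symmetry are written as RIAs. A *knowledge base* $\langle\mathcal R,\mathcal T,\mathcal A\rangle$ consists of an RBox, a TBox of concept inclusions, and an ABox of assertions $C(a)$, $r(a,b)$, $\neg r(a,b)$, $a=b$, $a\ne b$. We always require that:

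- number restrictions, $\mathsf{Self}$, $\mathtt{Irr}$ and $\mathtt{Dis}$ use only simple role names and their inverses;
- an RIA with a simple right-hand side $s$ has the form $s'\sqsubseteq s$ for a simple role name $s'$. □

Each RIA gives grammar rules $r\to R_1\dots R_k$ and, if $I\in\Phi$, $r^-\to R_k^-\dots R_1^-$. Let $L(\alpha)$ be the set of words over basic roles derivable from the word $\alpha$ in zero or more steps. We call $L(r)$ the *language of* $r$.

In a model of the RIAs, the ends of a path labelled by a word of $L(r)$ are related by $r$. The *closure* of an interpretation reinterprets each $r$ as the set of all such pairs. The closure always validates the RIAs.

### 2.2. Known Results

A *well-quasi-order* (wqo) is a quasi-order in which every infinite sequence has $x_i\le x_j$ for some $i<j$. Finite products of wqos are wqos. A wqo has no infinite antichain, and every subset $S$ has a finite subset with an element below each element of $S$.

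**Fact 2.1.** The languages over a finite alphabet $\Gamma$ that are closed under scattered subwords form a wqo under inclusion.

Indeed, each is a finite union of products of factors $\{\gamma,\varepsilon\}$ and $\Gamma_0^*$, with $\gamma\in\Gamma$ and $\Gamma_0\subseteq\Gamma$ [1]. Apply Higman's lemma [11] first to products and then to lists of products.

Call a knowledge base *flat* if all its RIAs are inclusions between two role names.

**Fact 2.2.** Satisfiability of flat knowledge bases is decidable [12]. If $\Phi$ does not contain both $I$ and a counting feature, every satisfiable flat knowledge base has a finite model (see, e.g., [4]).

A *lossy channel system* is a finite automaton with one queue over a finite alphabet $M$. A transition $!m$ appends $m$, a transition $?m$ removes $m$ from the front, and letters may disappear at any time.

**Fact 2.3.** [5, 19] Deciding whether a lossy channel system can reach a state $q_f$ from a state $q_0\neq q_f$ and the empty queue is $\mathbf F_{\omega^\omega}$-complete (hyper-Ackermannian). In particular, it cannot be done in multiply recursive time.

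The multiply recursive functions include all primitive recursive functions and Ackermann's function.

## 3. Knowledge Bases with Well-Structured RBoxes

### 3.1. Two Classes of RBoxes

For $L,W\subseteq\Sigma_{oR}^*$, let $W^{-1}L=\{v\mid uv\in L\text{ for some }u\in W\}$, and write $u^{-1}L$ for $\{u\}^{-1}L$. Let $\mathrm{Quot}(L)$ be the family of all sets $W^{-1}L$. It is finite exactly when $L$ is regular.

**Definition 3.1. (Well-Structured RBox)**
An RBox is *well-structured* if, for every role name $r$, either $L(r)$ is regular, or $L(r)\subseteq\Sigma_{oR}^*$ and $\mathrm{Quot}(L(r))$ is a wqo under inclusion. □

**Definition 3.2. (Truncatable RBox)**
An RBox is *truncatable* if its RIAs contain no inverses and satisfy the following *prefix condition*. Whenever $s_1\circ\dots\circ s_k\sqsubseteq r$ is an RIA and $r$ occurs in a word of $L(s_i)$, we have $s_1\dots s_i\in L(r)$. □

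Thus a chain may be cut off after any recursive position. This can be checked in polynomial time by graph reachability and context-free parsing. The inverse-free regular RBoxes of [12] satisfy it, since their recursive positions are either last, or first and occupied by $r$ itself.

**Example 3.1.** Read $s$ as "is one grade above", $t$ as "is one grade below" and $r$ as "outranks". The RBox
$$\mathcal R(s,r,t)=\{s\circ r\circ t\sqsubseteq r,\ \ s\circ r\sqsubseteq r\}$$
is truncatable, and $L(r)=\{s^nrt^m\mid m\le n\}$ is not regular. □

**Proposition 3.1.** Every truncatable RBox is well-structured.

**Proof:**
Let $h=\#\Sigma_{oR}$. For every $\beta$ that is a role name or a possibly empty suffix of the left-hand side of an RIA, introduce a *mandatory* letter $\beta^!$ and an *optional* letter $\beta^?$. Put $[\beta^!]=L(\beta)$ and $[\beta^?]=L(\beta)\cup\{\varepsilon\}$, and extend $[\cdot]$ to words by concatenation. A *pattern* is a word with at most $h$ mandatory letters.

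We claim that, if $uv\in L(r)$, some pattern $\sigma$ satisfies $v\in[\sigma]\subseteq u^{-1}L(r)$. For $u=\varepsilon$ take $r^!$. Otherwise, in a derivation tree of $uv$, follow the branch $r=r_0,\dots,r_n$ to the last letter of $u$. Let its $j$-th step use the rule $r_{j-1}\to\alpha_jr_j\beta_j$. Then
$$u\in L(\alpha_1\dots\alpha_nr_n),\qquad v\in L(\beta_n\dots\beta_1).$$
Call step $j$ recursive if $r_{j-1}$ occurs in a word of $L(r_j)$. After a non-recursive step $j$, the name $r_{j-1}$ never reappears on the branch. Hence at most $h$ steps are non-recursive. Let $\sigma$ be $\beta_n\dots\beta_1$, with $\beta_j$ marked optional if step $j$ is recursive and mandatory otherwise. At a recursive step, the prefix condition lets $r_{j-1}$ derive $\alpha_jr_j$ as well. So any of the optional $\beta_j$ may be omitted from the derivation, which proves the claim.

Now let $X_1,X_2,\ldots\in\mathrm{Quot}(L(r))$. Let $S_{i,m}$ consist of the patterns $\sigma$ with exactly $m$ mandatory letters and $[\sigma]\subseteq X_i$. By the claim, $X_i$ is the union of these sets $[\sigma]$ over all $m\le h$.

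By Fact 2.1, there are $i<j$ such that, for every $m\le h$, each $\sigma\in S_{i,m}$ is a subword of some $\tau\in S_{j,m}$. Both have $m$ mandatory letters, so only optional letters of $\tau$ are deleted. Therefore $[\sigma]\subseteq[\tau]$, and $X_i\subseteq X_j$. □

### 3.2. Decidability and Finite Models

**Theorem 3.1.** Consider knowledge bases in $\mathcal L_{\Sigma,\Phi}$ with well-structured RBoxes.

1. If $\Phi$ does not contain $I$, $O$ and a counting feature together, satisfiability is decidable.
2. If $\Phi$ does not contain $I$ and a counting feature together, every satisfiable knowledge base has a finite model, which can be computed.

The proof replaces the role languages by regular supersets that depend on the knowledge base. We first normalize. By naming subconcepts, we may assume that the ABox has only assertions $A(a)$, $r(a,b)$, $a=b$, $a\ne b$, and that the TBox axioms have the following forms, where $A,B$ are concept names:

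- (T1) $\top\sqsubseteq D$, with $D$ a Boolean combination of concept names, nominals and concepts $\exists s.\mathsf{Self}$;
- (T2) $A\sqsubseteq\exists R.B$, $A\sqsubseteq{\ge}n\,R.B$ or $A\sqsubseteq{\le}n\,R.B$, with $R$ basic;
- (T3) $A\sqsubseteq\exists U.B$ or $A\sqsubseteq\forall U.B$;
- (T4) $A\sqsubseteq\forall r.B$, with $r$ a role name.

Here $A\sqsubseteq\forall r^-.B$ is first rewritten as $\neg B\sqsubseteq\forall r.\neg A$. An assertion $\neg r(a,b)$ is first replaced by $(\forall r.B)(a)$ and $(\neg B)(b)$ with $B$ fresh. Normalization preserves satisfiability over each domain. It introduces inverses, nominals or counting only if they were already available.

List the axioms (T4) as $A_i\sqsubseteq\forall r_i.B_i$. Let $KB^\flat$ be the flat knowledge base obtained by deleting them and all RIAs with non-simple right-hand sides.

Given a complete deterministic finite automaton (DFA) over the basic roles, with initial state $q_0$ and transition function $\delta$, consider the following axioms with fresh concept names:
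$$A_i\sqsubseteq P_{i,q_0},\qquad P_{i,q}\sqsubseteq\forall R.P_{i,\delta(q,R)},\qquad P_{i,q}\sqsubseteq B_i\ \ (q\text{ final}).\tag{$D_i$}$$
An interpretation can be expanded to satisfy $(D_i)$ iff every path that starts in $A_i$ and has an accepted label ends in $B_i$. For the "if" direction, let $P_{i,q}$ hold at the ends of the paths from $A_i$ whose labels lead to $q$.

**Lemma 3.1.** Let $\Phi$ be as in Theorem 3.1(1), and let $KB$ be normalized and satisfiable, with a well-structured RBox. There are DFAs for languages $K_i\supseteq L(r_i)$ such that $KB^\flat$ together with all $(D_i)$ is satisfiable.

**Proof:**
Call $i$ regular if $L(r_i)$ is regular, and in that case put $K_i=L(r_i)$. Expand a model of $KB$ to satisfy $(D_i)$ for all regular $i$. Let $\mathcal I$ be an $\omega$-saturated elementary extension of the result. It satisfies the same axioms. Moreover, every set of first-order formulas in one variable that is finitely satisfiable in $\mathcal I$ is satisfied by an element of $\mathcal I$.

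*Step 1: labels.* Fix a non-regular $i$. Call a language *safe at* $x$ if every path from $x$ with a label in that language ends in $B_i$. Let $\Lambda_i(x)$ be the union of the languages $u^{-1}L(r_i)$ that are safe at $x$. Then $\Lambda_i(x)$ belongs to $\mathrm{Quot}(L(r_i))$ and is safe at $x$. Furthermore:

- (L1) if $x\in A_i^{\mathcal I}$, then $L(r_i)\subseteq\Lambda_i(x)$;
- (L2) if $\langle x,y\rangle\in s^{\mathcal I}$ for a role name $s$, then $s^{-1}\Lambda_i(x)\subseteq\Lambda_i(y)$;
- (L3) if $\varepsilon\in\Lambda_i(x)$, then $x\in B_i^{\mathcal I}$.

For (L2), note that if $u^{-1}L(r_i)$ is safe at $x$, then $(us)^{-1}L(r_i)$ is safe at $y$. Write $x\preceq y$ if $\Lambda_i(x)\subseteq\Lambda_i(y)$ for all non-regular $i$. This is a wqo.

*Step 2: representatives.* We claim that every first-order definable $S\subseteq\Delta^{\mathcal I}$ has a finite subset $\mathrm{Rep}(S)$ such that each $y\in S$ satisfies $y'\preceq y\preceq y''$ for some $y',y''\in\mathrm{Rep}(S)$.

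Finitely many lower representatives exist in any wqo. For the upper ones, let $Y\subseteq S$ be a non-empty chain. Safety of $u^{-1}L(r_i)$ is expressed by a set of first-order formulas, one for each word. Collect these formulas for all $i,u$ such that $u^{-1}L(r_i)$ is safe at some element of $Y$, and add the formula defining $S$. Safety of such a quotient is inherited upwards along $\preceq$, so every finite subset of the collection holds at some element of $Y$. By saturation, $Y$ has an upper bound in $S$.

By Zorn's lemma, each element of $S$ lies below a maximal one. As there is no infinite antichain, the maximal elements form finitely many equivalence classes. Choose one element from each.

*Step 3: a model with finitely many labels.* Let $\Delta_O$ be the set of named elements if $O\in\Phi$, and the empty set otherwise. The *type* of $x$ records the concept names true at $x$ and, if $x\in\Delta_O$, the element $x$ itself. An *arc* is an ordered pair of distinct elements related by some role name. Its *sort* consists of the type of its source, the set of role names relating the pair, and the type of its target. There are finitely many sorts. For each sort $e$, the sets $\mathrm{Src}_e$ and $\mathrm{Tgt}_e$ of sources and targets of arcs of sort $e$ are definable.

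We build an interpretation $\mathcal J$. Each node $p$ has an origin $\pi(p)\in\Delta^{\mathcal I}$, from which it inherits its type and its loops. Start with the restriction of $\mathcal I$ to a finite non-empty set $\Delta_0$ containing all named elements and an instance of every non-empty concept name. On $\Delta_0$, the map $\pi$ is the identity, and each arc *represents* itself at both ends.

In $\omega$ rounds, expand every node $p$ once. With $x=\pi(p)$, do the following.

- Take each arc $\langle x,y\rangle$ of $\mathcal I$ not yet represented at $p$, and let $e$ be its sort. If $y\in\Delta_O$, add an arc $\langle p,y\rangle$ of sort $e$. Otherwise, choose $y''\in\mathrm{Rep}(\mathrm{Tgt}_e)$ with $y\preceq y''$, and add a new node $q$ with origin $y''$ and an arc $\langle p,q\rangle$ of sort $e$. At $q$, this arc represents one chosen arc of sort $e$ entering $y''$. In both cases, the added arc represents $\langle x,y\rangle$ at $p$.
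- If $I\in\Phi$, treat each unrepresented arc $\langle y,x\rangle$ symmetrically. Here a new node gets an origin $y'\in\mathrm{Rep}(\mathrm{Src}_e)$ with $y'\preceq y$.

Types identify the elements of $\Delta_O$. So new nodes have origins outside $\Delta_O$, and an arc between $p$ and $y\in\Delta_O$ represents at $p$ the arc between $\pi(p)$ and $y$ with the same direction. In particular, no ordered pair receives two arcs.

Every arc leaving $\pi(p)$ is represented at $p$ by its own arc of the same sort. If $I\in\Phi$, the same holds for entering arcs. Hence the existential and at-least axioms hold in $\mathcal J$.

An arc can fail to be a representative at one of its ends only if that end lies in $\Delta_O$. Such an extra entering arc requires $O\in\Phi$, and such an extra leaving arc requires $I,O\in\Phi$. By the assumption on $\Phi$, no number restriction counts an extra arc. So the at-most axioms hold too.

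All sorts and loops are copied from $\mathcal I$. Two nodes have arcs in both directions only if both lie in $\Delta_0$ or one lies in $\Delta_O$, and then these arcs copy those between their origins. Hence $\mathcal J$ validates the RBox of $KB^\flat$ and $(D_i)$ for regular $i$. Axioms (T1) are inherited from origins. Axioms (T3) and the ABox hold because all nodes are copies and by the choice of $\Delta_0$. Thus $\mathcal J\models KB^\flat$.

Put $\Lambda_i(p)=\Lambda_i(\pi(p))$. There are finitely many origins, so finitely many labels. Properties (L1) and (L3) are inherited. Property (L2) holds because each arc comes from an arc of $\mathcal I$ by at most raising its target or lowering its source.

*Step 4: automata.* For non-regular $i$, form a finite automaton whose states are the values of $\Lambda_i$ on $\mathcal J$. It has an $s$-transition from $X$ to $X'$ if $s^{-1}X\subseteq X'$. A state is initial if it includes $L(r_i)$, and final if it does not contain $\varepsilon$.

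A run on $w$ from an initial state ends in a superset of $w^{-1}L(r_i)$, so no word of $L(r_i)$ is accepted. By (L1)–(L3), every word over $\Sigma_{oR}$ that labels a path of $\mathcal J$ from $A_i$ to the complement of $B_i$ is accepted. Let $K_i$ be the complement in $\Sigma_{oR}^*$ of the accepted language. Then $K_i\supseteq L(r_i)$, and $\mathcal J$ can be expanded to satisfy $(D_i)$. □

**Proof of Theorem 3.1.** A *certificate* is a tuple of DFAs as in Lemma 3.1. Being a certificate is decidable, by Fact 2.2 and because inclusion of a context-free language in a regular one is decidable.

Given a certificate, take a model of $KB^\flat$ and all $(D_i)$, and form its closure. This changes neither concept names nor simple roles, and only enlarges other roles, so $KB^\flat$ remains true. All RIAs now hold. Each $r_i$-edge comes from a path with a label in $L(r_i)\subseteq K_i$, so (T4) holds as well. We obtain a model of $KB$ on the same domain.

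Hence $KB$ is satisfiable iff it has a certificate. Searching in parallel for a certificate and for a first-order refutation proves (1). In case (2), Fact 2.2 allows the model above to be finite, and exhaustive search finds a finite model. □

## 4. On C-Learnability with Well-Structured RBoxes

We recall what is needed about BBCL2-MiMoD [20], for logics with the finite model property. Its input is a satisfiable $KB$, the examples, and a sublanguage $\mathcal L_{\Sigma^\dagger,\Phi^\dagger}$. The ABox marks the examples by $A_d(a)$ or $\neg A_d(a)$, where $A_d$ occurs neither in the TBox nor in $\Sigma^\dagger$. The first round runs as follows.

1. Choose a finite model $\mathcal I$ of $KB$. Use the *skeleton* of the ABox if it is a model. The skeleton has the individuals of the ABox as its domain and makes exactly the positive atomic assertions true.
2. Start with the single block $\Delta^{\mathcal I}$, described by $\top$. While some block contains examples of both signs, split a block by a *selector*, of least modal depth among those that split some block. The parts are described by conjoining the selector or its negation. Selectors are the concept names and Self concepts of the sublanguage, and its one-step restrictions applied to descriptions $C_Y$ of blocks $Y$ created so far.
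3. For each final block $Y$ with a negative example, add $\neg C_Y$ to a conjunction, provided that it is entailed for all positive examples and does not already subsume the conjunction w.r.t. $KB$.
4. If the blocks so used cover $E^-$, drop conjuncts that are not needed for non-entailment on $E^-$, and return the conjunction in normalized form.

About later rounds we use only that a returned concept is entailed for all positive examples.

### 4.1. Extending the Learnability Theorem

**Theorem 4.1.** Let $\Phi\subseteq\{I,\mathsf{Self}\}$ or $\Phi\subseteq\{F,N_k,Q_k,\mathsf{Self}\}$. Let $\mathcal R$ be well-structured, $\langle\mathcal R,\mathcal T,\emptyset\rangle$ satisfiable, and $C$ a concept of the sublanguage. One can compute a number $m$ and, if $\#\Sigma_I\ge m$, an ABox and examples on which every run of BBCL2-MiMoD returns a concept equivalent to $C$ w.r.t. $\mathcal R$ and $\mathcal T$.

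**Proof:**
We combine Theorem 3.1 with the universal model argument of [9, 20]. All concepts below are in the sublanguage. Let $d$ be the modal depth of $C$. Compute a finite set $\mathcal D$ of concepts of depth at most $d$ that represents all such concepts up to equivalence.

For each $D\in\mathcal D$ satisfiable w.r.t. $\mathcal R$ and $\mathcal T$, compute a finite model with an instance of $D$. The disjoint union $\mathcal I$ is again a model of $\mathcal R$ and $\mathcal T$. Let $m$ be its size, and identify its elements with individuals. Put $E^+=A_d^{\mathcal I}=C^{\mathcal I}$ and $E^-=\Delta^{\mathcal I}\setminus E^+$.

The ABox contains the marks of the examples, all positive atomic assertions true in $\mathcal I$, and all true assertions $D(a)$ with $D\in\mathcal D$. Its skeleton is $\mathcal I$. For every $D$ of depth at most $d$,
$$KB\models D(a)\quad\text{iff}\quad a\in D^{\mathcal I}.\tag{1}$$

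Let $\equiv_j$ be agreement on concepts of depth at most $j$. Imagine that splitting continues for as long as possible, and let $\tau_j$ be the first moment when no selector of depth at most $j$ splits a block. All descriptions at that moment have depth at most $j$.

By induction on $j$, the blocks at $\tau_j$ are the $\equiv_j$-classes. This is clear for $j=0$. For $j>0$, we have $\tau_{j-1}\le\tau_j$, so the $\equiv_{j-1}$-classes have already been created with descriptions of depth below $j$. Elements of one block agree on all one-step restrictions over these classes, hence over their unions, and on all selectors of depth 0. They are therefore $\equiv_j$-equivalent.

Since $E^+$ is a union of $\equiv_d$-classes, the actual splitting stops by $\tau_d$. For each negative block $Y$, the concept $\neg C_Y$ is entailed on $E^+$ by (1). The elements of $Y$ satisfy the earlier conjuncts, so $\neg C_Y$ is added. The first round thus returns, up to equivalence, a concept $D$ of depth at most $d$ that is entailed on $E^+$ and nowhere on $E^-$.

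By (1), $D^{\mathcal I}=C^{\mathcal I}$. The symmetric difference of $C$ and $D$ has depth at most $d$ and no instance in $\mathcal I$. It is therefore unsatisfiable w.r.t. $\mathcal R$ and $\mathcal T$. □

### 4.2. The Lower Bound

**Theorem 4.2.** Let $\Phi=\emptyset$ and let the TBox be empty.

1. Satisfiability of concepts of modal depth two w.r.t. truncatable RBoxes is $\mathbf F_{\omega^\omega}$-hard.
2. For every multiply recursive $f$, there are a truncatable $\mathcal R$ and a concept $C$ of modal depth two, of total size $n$, such that $C$ is satisfiable w.r.t. $\mathcal R$, but only in models with more than $f(n)$ elements.
3. For these $\mathcal R$ and $C$, if BBCL2-MiMoD returns a concept equivalent to $C$ w.r.t. $\mathcal R$ on some $\langle\mathcal R,\emptyset,\mathcal A\rangle$, then every model of that knowledge base has more than $f(n)$ elements.

In particular, more than $f(n)$ individuals are needed whenever the skeleton is a model, as it is in Theorem 4.1 and in the proof given in [20].

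We use the familiar simulation of a queue by two stacks. Fix a lossy channel system with alphabet $M$, and let
$$\Theta=\{\mathit{push}_j^m,\ \mathit{pop}_j^m,\ \mathit{clr}_j\mid j\in\{1,2\},\ m\in M\}.$$
A word over $\Theta$ is *$j$-executable* if its operations with index $j$ can be carried out on an initially empty stack that may lose letters at any time. The operation $\mathit{clr}_j$ empties the stack.

Obtain a finite automaton $\mathcal N$ from the system by replacing $!m$ with $\mathit{push}_1^m$ and $?m$ with $\mathit{pop}_2^m$. At each original state, use fresh states to attach a cycle reading the words of
$$\mathit{clr}_2\ \{\mathit{pop}_1^m\,\mathit{push}_2^m\mid m\in M\}^*\ \mathit{clr}_1.$$
The initial state is $q_0$ and the only final state is $q_f$.

**Lemma 4.1.** The system can reach $q_f$ iff $\mathcal N$ accepts a word that is both 1-executable and 2-executable.

**Proof:**
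Let the queue be stack 2 read from top to bottom, followed by stack 1 read from bottom to top. Outside the cycles, pushes, pops and losses are writes, reads and losses of the queue. A complete cycle replaces the queue by a subword. So an accepted word executable on both stacks gives a run to $q_f$.

Conversely, any run can be simulated exactly. Before a read with stack 2 empty, move all of stack 1 to stack 2 by a cycle without losses. □

Regard the letters of $\Theta$ as role names. Let $\mathcal R_M$ consist of the following RIAs, for $j\in\{1,2\}$ and $m\in M$:

- (R1) $\theta\sqsubseteq r_j$ for each $\theta\in\Theta$ other than $\mathit{clr}_j$ and the pops of stack $j$;
- (R2) $r_j\circ r_j\sqsubseteq r_j$, $\ \mathit{push}_j^m\circ\mathit{pop}_j^m\sqsubseteq r_j$, $\ \mathit{push}_j^m\circ r_j\circ\mathit{pop}_j^m\sqsubseteq r_j$;
- (R3) $r_j\sqsubseteq t_j$, $\ \mathit{clr}_j\sqsubseteq t_j$, $\ t_j\circ t_j\sqsubseteq t_j$;
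- (R4) $t_0\circ t_0\sqsubseteq t_0$, and $\theta\sqsubseteq t_0$ for each $\theta\in\Theta$.

The only non-trivial instance of the prefix condition is $\mathit{push}_j^m\,r_j\in L(r_j)$. It follows from (R1) and transitivity of $r_j$. So $\mathcal R_M$ is truncatable.

**Lemma 4.2.** A word of $\Theta^+$ belongs to $L(t_j)$ iff it is $j$-executable.

**Proof:**
A word without $\mathit{clr}_j$ is $j$-executable iff each $\mathit{pop}_j^m$ can be matched with its own earlier $\mathit{push}_j^m$ so that matched pairs do not cross. An execution gives such a matching. Conversely, given a matching, lose each unmatched letter as soon as it is pushed.

Every word of $L(r_j)\cap\Theta^+$ has such a matching, by induction on derivations. The converse, for non-empty words without $\mathit{clr}_j$, follows by induction on length. If the last letter is not a pop of stack $j$, remove it and use (R1) and transitivity. Otherwise the word is $w'\,\mathit{push}_j^m\,w''\,\mathit{pop}_j^m$, where the possibly empty words $w'$ and $w''$ have matchings, and (R2) applies. Finally, (R3) generates the non-empty concatenations of such words and letters $\mathit{clr}_j$. □

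**Proof of Theorem 4.2.** As in [2], we test an intersection of languages by universal restrictions. Let $G$ be the conjunction of $\neg P_q\sqcup\exists\theta.P_{q'}$ over all transitions $(q,\theta,q')$ of $\mathcal N$. Put
$$C_0=P_{q_0}\sqcap G\sqcap\forall t_0.G,\qquad C=C_0\sqcap\forall t_1.B\sqcap\forall t_2.\neg(B\sqcap P_{q_f}).$$
The concept $C$ has modal depth two, and the construction takes polynomial time.

Suppose $q_f$ is reachable. By the two lemmas, $\mathcal N$ accepts a word $w\in L(t_1)\cap L(t_2)$. In a model of $\mathcal R_M$, every instance of $C_0$ starts a $w$-path ending in $P_{q_f}$. Its end is both a $t_1$-successor and a $t_2$-successor of that instance. Hence $C$ is unsatisfiable.

Suppose $q_f$ is unreachable. Take the closure of the tree $\Theta^*$ with $\theta$-edges from $w$ to $w\theta$. Let $P_q$ hold at the words on which $\mathcal N$ can reach $q$, and let $B$ hold at the words in $L(t_1)$. By the two lemmas, the root satisfies $C$.

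Thus $C$ is satisfiable w.r.t. $\mathcal R_M$ iff $q_f$ is unreachable. As $\mathbf F_{\omega^\omega}$ is closed under complement, Fact 2.3 gives (1). If every satisfiable $C$ of this form had a model with at most $f(n)$ elements, exhaustive search would decide reachability in multiply recursive time. This proves (2).

For (3), if $E^+=\emptyset$, no block is split and the output is equivalent to $\top$ or $\bot$. Neither is equivalent to $C$, which is satisfiable and has the conjunct $P_{q_0}$. So there is some $a\in E^+$, and $KB\models C(a)$. Now apply (2). □

**Remark 4.1. (A Fixed RBox)**
The RBox $\mathcal R_M$ depends only on $M$. Reachability is not primitive recursive already for a suitable fixed alphabet [14]. Hence a single RBox gives an extension of $\mathcal{ALC}$ that has the finite model property and is decidable, but not in primitive recursive time. □

## 5. On Further Relaxations

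The second axiom of Example 3.1 is essential for finite models.

**Example 5.1.** Let $\mathcal R=\{s\circ r\circ t\sqsubseteq r\}$, $C=A\sqcap\forall r.B$ and
$$\mathcal T=\{A\sqsubseteq\exists s.A\sqcap\exists r.Z,\ \ Z\sqsubseteq\exists t.Z,\ \ B\sqcup B'\sqsubseteq\forall t.B',\ \ B'\sqsubseteq\neg B\}.$$
Take the closure of the tree of words $s^n$ (in $A$) and $s^nrt^m$ (in $Z$), with $B$ true when $m=n$ and $B'$ true when $m>n$. This is a model whose root satisfies $C$.

In any model, an instance $x_0$ of $C$ starts an $s$-path $x_0,x_1,\dots$ in $A$. Suppose $x_n=x_m$ with $n<m$. A path labelled $rt^m$ from this element meets $B$ after both $n$ and $m$ of its $t$-steps, contrary to $\mathcal T$. So $C$ has no instance in a finite model. □

The *mirror image* of an RBox is obtained by writing the left-hand side of each RIA backwards.

**Theorem 5.1.** Satisfiability of knowledge bases is undecidable in each of these cases:

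1. $\Phi=\emptyset$, and the RBox is the union of a truncatable RBox and the mirror image of one;
2. $\Phi=\{I\}$, and the RIAs satisfy the prefix condition but may contain inverses;
3. $\Phi=\{I,O,F\}$, and the RBox is truncatable.

**Proof:**
*Case 1.* Remove the letters $\mathit{clr}_j$ from $\Theta$. Two reliable stacks simulate a Turing machine. It is therefore undecidable whether a finite automaton over $\Theta$, with initial state $q_0$ and final state $q_f\ne q_0$, accepts a word that is well bracketed for both stacks.

Keep (R1), (R2) and (R4). Add copies of (R1) and (R2) for new names $r'_j$, where the copy of (R1) excludes the pushes of stack $j$ instead of its pops. The added RIAs form the mirror image of a truncatable RBox.

A word in $L(r'_j)$ has at least as many pops as pushes of stack $j$. So $L(r_j)\cap L(r'_j)\cap\Theta^+$ consists exactly of the non-empty words well bracketed for stack $j$. With $C_0$ built from the given automaton, the argument for Theorem 4.2 shows that
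$$C_0\sqcap\forall r_1.B_1\sqcap\forall r_2.B_2\sqcap\forall r'_1.B_3\sqcap\forall r'_2.\neg(B_1\sqcap B_2\sqcap B_3\sqcap P_{q_f})$$
is satisfiable iff no accepted word is well bracketed for both stacks.

*Case 2.* In Case 1, replace $r'_j$ by the inverse of a new name $r''_j$, and invert both sides of its RIAs. This reverses their left-hand sides, so the prefix condition holds.

*Case 3.* We reduce from the infinite Post correspondence problem, which is undecidable [18]. Given finitely many pairs $(u_i,v_i)$ of non-empty words, it asks whether $u_{i_0}u_{i_1}\dots=v_{i_0}v_{i_1}\dots$ for some infinite sequence of indices. The idea is that an injective map $g:\mathbb N\to\mathbb N$ with $g(n)\le n$ is the identity. The RBox supplies the inequality, and functionality supplies injectivity.

Use pairwise disjoint concept names $X_c$ for the positions $c=(i,j)$ of the words $u_i$, and $Z_c$ for those of the words $v_i$. Within either family, write $c\to c'$ if $c'$ is the next position of the same word, or if $c$ is a last position and $c'$ is any first position. Let $X$ be the disjunction of all $X_c$. Let $X'$ and $Z'$ be the disjunctions of all $X_{(i,1)}$ and of all $Z_{(i,1)}$, respectively.

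The RBox consists of $\mathcal R(s,r,t)$, $\mathcal R(s',r',t')$ and
$$f\sqsubseteq r,\qquad f'\sqsubseteq r',\qquad s_c\sqsubseteq s,\qquad t_c\sqsubseteq t,$$
$$s_{(i,1)}\circ\dots\circ s_{(i,|u_i|)}\sqsubseteq s',\qquad t_{(i,|v_i|)}\circ\dots\circ t_{(i,1)}\sqsubseteq t'.$$
It is truncatable. The roles $s_c,t_c,s,t,f,f'$ are simple. The ABox is $\{X'(o),\ (Z'\sqcap\forall t.\bot)(o')\}$. The TBox states the disjointness above, makes $s,t,f,f'$ functional, and contains:

- (a) $X_c\sqsubseteq\exists s_c.\bigsqcup_{c\to c'}X_{c'}$ and $Z_c\sqsubseteq\exists t_c^-.\bigsqcup_{c\to c'}Z_{c'}$;
- (b) $X\sqsubseteq\{o\}\sqcup\exists s^-.X$;
- (c) $Z_c\sqsubseteq\exists f^-.\bigsqcup\{X_e\mid e\text{ carries the same letter as }c\}$ and $Z_{(i,1)}\sqsubseteq\exists f'^-.X_{(i,1)}$;
- (d) $\top\sqsubseteq\forall s.\forall r.\neg\{o'\}\sqcap\forall s'.\forall r'.\neg\{o'\}$.

Given a solution, write its two sides on disjoint chains $x_0,x_1,\dots$ and $z_0,z_1,\dots$, with $o=x_0$ and $o'=z_0$. Add the edges required by (a), so that $s$ points forwards and $t$ backwards. Let $x'_n$ and $z'_n$ be the starts of the $n$-th words. Interpret $f$ by the pairs $\langle x_n,z_n\rangle$ and $f'$ by the pairs $\langle x'_n,z'_n\rangle$, and take the closure. Then $r$ relates $x_p$ to $z_q$ only if $p\le q$. So the only $r$-predecessor of $z_0$ is $x_0$, which has no $s$-predecessor. The same holds for $r'$ and $s'$. Hence (d) holds, and the other axioms are immediate.

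Conversely, take a model. By (a), there is an $s$-path $x_0=o,x_1,\dots$ spelling some $u_{i_0}u_{i_1}\dots$, and a $t^-$-path $z_0=o',z_1,\dots$ spelling some $v_{j_0}v_{j_1}\dots$. Define $x'_n,z'_n$ as before. The $z_n$ are distinct, since $t$ is functional and $z_0$ has no $t$-successor.

Let $y_n\in X$ be an $f$-predecessor of $z_n$ given by (c). Since $s^nft^n\in L(r)$, axiom (d) forbids an $s$-path of length $n+1$ ending in $y_n$. Following predecessors by (b) therefore reaches $o$ within $n$ steps. As $s$ is functional, $y_n\in\{x_0,\dots,x_n\}$. As $f$ is functional, the $y_n$ are distinct. By induction, $y_n=x_n$, so the two infinite words are equal.

It remains to compare the indices. By (a) and functionality, every $s$-edge from $X_c$ to $X_{c'}$ is an $s_c$-edge with $c\to c'$. Start at an element of $X'$ other than $o$ and follow (b) backwards. Since $o\in X'$, this traverses a whole word $u_i$ and reaches an $s'$-predecessor in $X'$. Also, $t'$ relates $z'_{n+1}$ to $z'_n$. The preceding argument thus applies to $s',f',t',r'$. It shows that the $f'$-predecessor of $z'_n$ given by (c) is $x'_n$. Hence $i_n=j_n$ for all $n$, and we have a solution. □

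Every counting feature expresses functionality, so Theorems 3.1 and 5.1 give a full classification.

**Corollary 5.1.** For truncatable RBoxes, and likewise for well-structured ones, satisfiability of knowledge bases is decidable iff $\Phi$ does not contain $I$, $O$ and a counting feature together.

## 6. Discussion and Conclusion

Regularity is not the limit of the C-learnability theorem of [20]. For inverse-free role languages, finiteness of the family of quotients can be replaced by well-quasi-ordering. For truncatable RBoxes, the size of the required training models is still computable, but it has no multiply recursive bound. Section 5 shows that three natural extensions of this class lose decidability.

We do not claim that well-structuredness is necessary for an individual RBox. The mirror image of $\mathcal R(s,r,t)$ has an infinite descending chain of quotients. Yet it has the finite model property for $\Phi=\{I\}$, as reversing all edges shows. Theorem 5.1(1) says that the two orientations cannot be freely combined.

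We also have no upper bound matching Theorem 4.2. Whether satisfiability for truncatable RBoxes belongs to $\mathbf F_{\omega^\omega}$ remains open.
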